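\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfY}{\mathbf{Y}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Dynamic Regressor Extension and Mixing via Exponential Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the convergence theorems of Aranovskiy, Bobtsov, Ortega and Pyrkin for estimators based on dynamic regressor extension and mixing. The squared parameter error is multiplied by a slowly growing exponential of the accumulated excitation, and one differentiation shows that the product is bounded. This yields asymptotic and exponential convergence together, with no perturbation lemma, variation of constants or passage to the limit under an integral. For linear regressions with bounded data the proof includes the decaying transients of the filters. For nonlinear regressions with a strongly monotonic part it applies when the transients are neglected, as in the original derivation, and also when they are retained and the regressor and the annihilator are bounded. Examples show that neither of these two bounds can be omitted.
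\end{abstract}

\section{Introduction}
\label{sec1}

This note simplifies the convergence analysis of the Dynamic Regressor Extension and Mixing (DREM) estimators introduced in \cite{DREM}. DREM filters a regression to obtain additional equations, and then combines them so that the regressor becomes a scalar, namely a determinant. The main result of \cite{DREM} is that the estimates converge whenever this determinant is not square integrable. It is stated there in two settings, and both are treated here.

The first setting is that of linear regressions with bounded data \cite[Proposition 1]{DREM}. If the exponentially decaying transients of the filters are ignored, as is customary \cite{ORTetal}, the error equation has an explicit solution and nothing remains to be simplified. The analytic work lies in the transients, for which \cite{DREM} refers to a separate result on perturbed scalar equations \cite[Lemma 1]{ARAetal}. Later treatments keep this step. Glushchenko and Lastochkin \cite[Theorem 2]{GLULAS} derive a Lyapunov inequality and then invoke the comparison lemma and a scalar perturbation lemma. The shortest self-contained argument we know, given by Nechaeva and Plotnikov \cite[Theorem 1]{NECPLO} for a variant with dynamic gain, integrates the Lyapunov inequality and applies dominated convergence to the resulting convolution integral. We show that the step can be removed. A bounded determinant accumulates excitation at most linearly in time, so the transients remain integrable after multiplication by a small exponential of that excitation. With this weight, it is enough to prove that one function is \emph{bounded}.

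The second setting is that of nonlinearly parameterised regressions in which some of the nonlinearities form a strongly monotonic mapping \cite[Proposition 4]{DREM}. The derivation in \cite{DREM} neglects the transients, and so does the one in \cite[Proposition 3]{ORTGRO}, which simplifies the construction of the regressor. The same weighted calculation proves this result, with no boundedness requirement. Without further steps it also covers the transients, provided the regressor and the annihilator used in the mixing are bounded. We show that the statement becomes false if the transients are kept and either bound is dropped. The monotonicity hypothesis is read with the ordinary Jacobian, as the argument of \cite{DREM} also requires; see Remark \ref{remjac}.

The estimators and the quadratic form used below come from \cite{DREM}. The mean value argument for monotonicity is due to Demidovich, see \cite{PAVetal}, and the completion of squares is the usual one, found also in \cite{GLULAS,NECPLO}. Exponential weights in time are a classical tool of adaptive control \cite[Chapter 3]{IOASUN}. Our contribution is to take the weight in the accumulated excitation, with an exponent reduced enough to absorb the transients. We are not aware of an earlier use of this device for DREM. None of the results just cited is used in the proofs.

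Section \ref{sec2} presents the argument for linear regressions. Section \ref{sec3} carries it out in the general case, which contains the linear one, and examines the assumptions. Section \ref{sec4} closes the note.

\medskip
\noindent{\bf Notation} We write $|\cdot|$ for the Euclidean norm and $\tilde\theta:=\hat\theta-\theta$ for the estimation error. Signals are measurable and bounded on bounded intervals of $\rea_+$, and differential relations hold almost everywhere. A signal $u$ is exponentially decaying if $|u(t)|\le Ke^{-\beta t}$ for some $K\ge0$ and $\beta>0$. Positive definite matrices are symmetric, with extreme eigenvalues $\lambda_{\min}\{\cdot\}$ and $\lambda_{\max}\{\cdot\}$. The adjugate of a square matrix $A$, singular or not, satisfies $\adj\{A\}A=\det\{A\}I$.

\section{Convergence for Linear Regressions with Filter Transients}
\label{sec2}

In this section we recall the linear estimator of \cite{DREM}, keeping all decaying terms, and prove its convergence.

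\subsection{The estimator and its error equation}
\label{subsec21}

Let
\begin{equation}
\label{lre}
y(t)=m^\top(t)\theta,
\end{equation}
where $m:\rea_+\to\rea^q$ is bounded and $\theta\in\rea^q$ is unknown. Take $q-1$ linear operators $H_i:\call_\infty\to\call_\infty$ whose implementations, on a bounded input $u$, return
\begin{equation}
\label{ope}
u_{f_i}=H_i[u]+\text{an exponentially decaying term}.
\end{equation}
Put $Y_e:=\col(y,y_{f_1},\dots,y_{f_{q-1}})$, and let $M_e$ be the square matrix with rows $m^\top,m_{f_1}^\top,\dots,m_{f_{q-1}}^\top$. Then $M_e$ is bounded and, by linearity, $\epsilon:=Y_e-M_e\theta$ is exponentially decaying. The DREM estimator is
\begin{equation}
\label{linest}
\dot{\hat\theta}_i=\gamma_i\phi\,(Y_i-\phi\hat\theta_i),\qquad
\phi:=\det\{M_e\},\qquad Y:=\adj\{M_e\}Y_e,
\end{equation}
with gains $\gamma_i>0$, $i=1,\dots,q$. Since $Y=\phi\theta+w$ with $w:=\adj\{M_e\}\epsilon$, the errors obey
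\begin{equation}
\label{linerr}
\dot{\tilde\theta}_i=-\gamma_i\phi^2\tilde\theta_i+\gamma_i\phi w_i .
\end{equation}
The determinant and the adjugate are polynomials in the entries of $M_e$. Hence $\phi$ is bounded, and there are $K\ge0$ and $\beta>0$ such that
\begin{equation}
\label{wdec}
|w(t)|\le Ke^{-\beta t}.
\end{equation}

\subsection{Proposed weighting argument}
\label{subsec22}

Denote the accumulated excitation by $\tau(t):=\int_0^t\phi^2(s)\,ds$, and take $c>0$ so small that
\begin{equation}
\label{linc}
c\le\gamma_i,\qquad c\,\sup_t\phi^2(t)\le\beta .
\end{equation}
The second condition gives $c\tau(t)\le\beta t$, so
\begin{equation}
\label{key}
\int_0^\infty e^{c\tau}|w|^2\,dt\le\int_0^\infty K^2e^{-\beta t}\,dt=\frac{K^2}{\beta}.
\end{equation}
The first condition, followed by $-a^2+2ab\le b^2$, gives
\begin{equation}
\label{linder}
\frac{d}{dt}\big(e^{c\tau}\tilde\theta_i^2\big)
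=e^{c\tau}\big[(c-2\gamma_i)(\phi\tilde\theta_i)^2+2\gamma_i(\phi\tilde\theta_i)w_i\big]
\le\gamma_ie^{c\tau}w_i^2 .
\end{equation}
By \eqref{key}, the function $e^{c\tau}\tilde\theta_i^2$ never exceeds its initial value by more than $\gamma_iK^2/\beta$. This proves the following result, which contains \cite[Proposition 1]{DREM}.

\begin{proposition}
\label{pro1}
Let the regressor in \eqref{lre} be bounded, and let the linear operators $H_i:\call_\infty\to\call_\infty$ satisfy \eqref{ope}. With $K$, $\beta$ and $c$ as in \eqref{wdec} and \eqref{linc}, every solution of \eqref{linest} satisfies
\[
\tilde\theta_i^2(t)\le\Big[\tilde\theta_i^2(0)+\frac{\gamma_iK^2}{\beta}\Big]
\exp\Big(-c\int_0^t\phi^2(s)\,ds\Big),\qquad t\ge0 .
\]
In particular, $\phi\notin\call_2$ implies $\tilde\theta_i(t)\to0$ for every $i$.
\end{proposition}

\begin{remark}
The converse noted in \cite{DREM} follows from the same identity. If $w_i\equiv0$, the equality in \eqref{linder} with $c=2\gamma_i$ says that $e^{2\gamma_i\tau}\tilde\theta_i^2$ is constant. So when $\phi\in\call_2$, no nonzero error tends to zero. For general $w_i$, apply this to the difference of two solutions of \eqref{linerr}: if $\phi\in\call_2$, at most one initial value $\hat\theta_i(0)$ leads to convergence to $\theta_i$.
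\end{remark}

\subsection{Discussion}
\label{subsec23}

The argument is best compared with its predecessors through two questions.
\begin{itemize}
\item[Q1.] Which steps have been removed?
\item[Q2.] What is paid for removing them?
\end{itemize}
They are answered in turn.
\begin{itemize}
\item[R1.] The existing analyses arrive at a relation of the form $\dot v\le-a\phi^2v+b$, with a constant $a>0$ and an integrable signal $b\ge0$. Solving it at the full rate $a$ gives
\[
v(t)\le e^{-a\tau(t)}v(0)+\int_0^te^{-a[\tau(t)-\tau(s)]}b(s)\,ds .
\]
It remains to prove that the last term tends to zero. This is the role of the lemmas quoted in \cite{DREM,GLULAS} and of dominated convergence in \cite{NECPLO}. These tools give no rate, so exponential convergence requires another estimate. With the reduced exponent this term never appears. The only integral to evaluate is that of $e^{-\beta t}$, and the rate is part of the conclusion.

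\item[R2.] The proof uses the boundedness of $\phi$ and the exponential decay of the transients, both of which are available under the hypotheses of \cite[Proposition 1]{DREM}. The exponent $c$ is smaller than the transient-free value $2\gamma_i$, and we have not optimised it. Some reduction is unavoidable for \eqref{linerr}: if $\phi\equiv1$, $w_i=e^{-\beta t}$ and $\gamma_i>\beta$, it has the solution $\frac{\gamma_i}{\gamma_i-\beta}e^{-\beta t}$, whose rate does not improve with the gain.
\end{itemize}

\section{Convergence for ``Partially'' Monotonic Regressions}
\label{sec3}

We turn to regressions
\begin{equation}
\label{nre}
\bfy(t)=\bfm(t)\psi(\theta),\qquad\psi=\col(\psi_g,\psi_b),
\end{equation}
where $\bfm(t)\in\rea^{n\times p}$, $\theta\in\rea^q$, and $n,q\le p$. The mapping $\psi_g:\rea^q\to\rea^q$ collects the monotonic components, while $\psi_b:\rea^q\to\rea^{p-q}$ is arbitrary.

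\subsection{The estimator and its error equation}
\label{subsec31}

Following \cite{DREM}, apply each of $p-n$ linear operators $H_i:\call_\infty\to\call_\infty$ satisfying \eqref{ope} to a bounded row of \eqref{nre}. Together with the $n$ original rows, this gives $p$ equations
\[
\bfY_e=\bfM_g\psi_g(\theta)+\bfM_b\psi_b(\theta)+\epsilon ,
\]
where $\bfM_g(t)\in\rea^{p\times q}$, $\bfM_b(t)\in\rea^{p\times(p-q)}$ and $\epsilon$ is exponentially decaying. Let $\bfM_b^\perp(t)\in\rea^{q\times p}$ satisfy $\bfM_b^\perp\bfM_b=0$, and set
\[
\Phi:=\bfM_b^\perp\bfM_g,\qquad\Delta:=\det\{\Phi\},\qquad
\bfY:=\adj\{\Phi\}\bfM_b^\perp\bfY_e .
\]
For positive definite $\Gamma,P\in\rea^{q\times q}$, the estimator is
\begin{equation}
\label{est}
\dot{\hat\theta}=\Delta\,\Gamma P\,[\bfY-\Delta\psi_g(\hat\theta)].
\end{equation}
Since $\bfY=\Delta\psi_g(\theta)+w$ with $w:=\adj\{\Phi\}\bfM_b^\perp\epsilon$, the error obeys
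\begin{equation}
\label{err}
\Gamma^{-1}\dot{\tilde\theta}=-\Delta^2P[\psi_g(\hat\theta)-\psi_g(\theta)]+\Delta Pw .
\end{equation}

\subsection{A general result}
\label{subsec32}

The first assumption is the monotonicity condition of \cite{DREM}. The second states how the transients are treated.

\begin{assumption}
\label{ass1}
The mapping $\psi_g$ is continuously differentiable, and for some $\rho>0$ its Jacobian $J:=[\partial\psi_{g,i}/\partial\theta_j]_{i,j}$ satisfies $PJ+J^\top P\ge2\rho I_q$ on $\rea^q$.
\end{assumption}

\begin{assumption}
\label{ass2}
Either {\rm(a)} $\epsilon\equiv0$, which is the convention of \cite[Section III]{DREM}, or {\rm(b)} $\bfm$ and $\bfM_b^\perp$ are bounded.
\end{assumption}

Let $\tau(t):=\int_0^t\Delta^2(s)\,ds$, and take $c>0$ so small that
\begin{equation}
\label{genc}
c\,\Gamma^{-1}\le\rho I_q,\qquad E:=\int_0^\infty e^{c\tau}|Pw|^2\,dt<\infty .
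\end{equation}
This is possible. In case (a) we have $E=0$. In case (b) both $\Delta$ and $\adj\{\Phi\}\bfM_b^\perp$ are bounded, so $w$ satisfies \eqref{wdec}, and \eqref{key} holds as soon as $c\sup_t\Delta^2(t)\le\beta$.

The mean value theorem for the scalar function $s\mapsto\tilde\theta^\top P\psi_g(\theta+s\tilde\theta)$ gives, for some $s\in(0,1)$,
\begin{equation}
\label{mon}
\tilde\theta^\top P[\psi_g(\hat\theta)-\psi_g(\theta)]
=\tilde\theta^\top PJ(\theta+s\tilde\theta)\tilde\theta\ge\rho|\tilde\theta|^2 .
\end{equation}
By \eqref{err}, \eqref{genc} and \eqref{mon}, the function $W:=e^{c\tau}\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies
\begin{equation}
\label{der}
\begin{aligned}
\dot W&=e^{c\tau}\Big(c\Delta^2\tilde\theta^\top\Gamma^{-1}\tilde\theta
-2\Delta^2\tilde\theta^\top P[\psi_g(\hat\theta)-\psi_g(\theta)]
+2\Delta\tilde\theta^\top Pw\Big)\\
&\le e^{c\tau}\Big(-\rho|\Delta\tilde\theta|^2+2(\Delta\tilde\theta)^\top Pw\Big)
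\le\frac1\rho\,e^{c\tau}|Pw|^2,
\end{aligned}
\end{equation}
where the last step is $|\rho\Delta\tilde\theta-Pw|^2\ge0$. Hence $W\le W(0)+E/\rho$ as long as the solution exists. In particular $\tilde\theta$ is bounded, so the solution exists on all of $\rea_+$. Since $|\tilde\theta|^2\le\lambda_{\max}\{\Gamma\}e^{-c\tau}W$, the main result is proved.

\begin{proposition}
\label{pro2}
Let the regression \eqref{nre} and the construction of Subsection \ref{subsec31} satisfy Assumptions \ref{ass1} and \ref{ass2}. Every solution of \eqref{est} is defined on $\rea_+$ and, with $c$ and $E$ as in \eqref{genc},
\begin{equation}
\label{main}
|\tilde\theta(t)|^2\le\lambda_{\max}\{\Gamma\}
\Big[\tilde\theta^\top(0)\Gamma^{-1}\tilde\theta(0)+\frac E\rho\Big]
\exp\Big(-c\int_0^t\Delta^2(s)\,ds\Big).
\end{equation}
In particular, $\Delta\notin\call_2$ implies $\tilde\theta(t)\to0$, and $\Delta^2\ge\kappa>0$ implies $|\tilde\theta(t)|=O(e^{-c\kappa t/2})$.
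\end{proposition}

\begin{remark}
Case (a) gives both conclusions of \cite[Proposition 4]{DREM}. The conditions $q<p$ and $n<p$ and the full rank of $\bfM_b^\perp$, imposed there, were not needed. Case (b) includes the linear estimator \eqref{linest}: take $n=1$, $p=q$, $\psi_g(\theta)=\theta$, no $\psi_b$, $\bfM_b^\perp=P=I_q$ and $\Gamma=\diag\{\gamma_1,\dots,\gamma_q\}$.
\end{remark}

\subsection{Discussion on the assumptions}
\label{subsec33}

Nothing in this subsection is needed for the proofs above. Its purpose is to show that the assumptions do not weaken the result derived in \cite{DREM}. The statement of \cite[Proposition 4]{DREM} admits operators of the form \eqref{ope} and mentions no bounds, while its derivation sets $\epsilon=0$. One might therefore hope to keep $\epsilon$ and assume no bounds. This is not possible.

\begin{proposition}
\label{pro3}
If either of the two bounds is deleted from Assumption \ref{ass2}{\rm(b)}, then $\tilde\theta$ may fail to converge to zero, even when Assumption \ref{ass1} holds, $n,q<p$, $\bfM_b^\perp$ has full rank and $\Delta\equiv1$.
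\end{proposition}

\begin{proof}
In both examples $\psi_g(\theta)=\theta$, $\psi_b\equiv0$ and $\Gamma=P=I_q$. The single operator is the filter $\dot u_f=-u_f+u$. It is applied to a row whose output is identically zero, and the filter of that output starts at zero.

For an unbounded annihilator, take $n=q=1$, $p=2$ and $\bfm=[0\;\;1]$. Starting the regressor filter at $[1\;\;1]$ produces the row $[e^{-t}\;\;1]$. Thus $\bfM_g=\col(0,e^{-t})$ and $\bfM_b=\col(1,1)$. The choice $\bfM_b^\perp=e^t[-1\;\;1]$ gives $\Delta\equiv1$ and $\bfY\equiv0$. Hence $\hat\theta(t)\to0$, whatever the value of $\theta$.

For an unbounded regressor, take $n=q=2$, $p=3$ and
\[
\bfm=\begin{bmatrix}e^t&0&0\\0&0&1\end{bmatrix},\qquad
\bfM_b^\perp=\begin{bmatrix}1&0&0\\0&-1&1\end{bmatrix}.
\]
Filtering the second row from the initial state $[0\;\;1\;\;1]$ produces $[0\;\;e^{-t}\;\;1]$. Then $\bfM_b=\col(0,1,1)$, $\Phi=\diag\{e^t,e^{-t}\}$, $\Delta\equiv1$ and $\bfY\equiv\col(\theta_1,0)$. Hence $\hat\theta_2(t)\to0$, whatever the value of $\theta_2$.
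\end{proof}

\begin{remark}
Unbounded signals do no harm if the mixed residual $w$ remains square integrable. Indeed, \eqref{der} needs only Assumption \ref{ass1} and $c\,\Gamma^{-1}\le\rho I_q$. Integrating it over $[s,t]$, and using that $\tau$ is nondecreasing, we find that $V:=\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies
\[
V(t)\le e^{-c[\tau(t)-\tau(s)]}V(s)+\frac1\rho\int_s^\infty|Pw(r)|^2\,dr .
\]
For $w\in\call_2$, the choice $s=0$ shows that $V$ is bounded. If also $\Delta\notin\call_2$, letting $t\to\infty$ and then $s\to\infty$ gives $\tilde\theta\to0$; for linear regressions this is shown in \cite[proof of Theorem 2]{GLULAS}. If $w$ is exponentially decaying and $\Delta^2\ge\kappa>0$, the choice $s=t/2$ gives exponential convergence.
\end{remark}

\begin{remark}
\label{remjac}
In \cite{DREM} the monotonicity condition is written with the symbol $\nabla\psi_g$, and the notation paragraph there uses $\nabla$ for the transposed Jacobian. The inequality drawn from the condition in \cite{DREM} is the one in \eqref{mon}, which corresponds to the ordinary Jacobian, and we have followed that meaning. The two readings agree when $P$ is a multiple of the identity. In general the transposed one does not imply convergence. For instance, let $\psi_g(\theta)=J\theta$ and
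\[
J=\begin{bmatrix}1&3\\0&1\end{bmatrix},\qquad
P=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.
\]
Then $PJ^\top+JP=\left[\begin{smallmatrix}8&3\\3&2\end{smallmatrix}\right]$ is positive definite. However, $-\Gamma PJ$ has trace $6$, so \eqref{err} with $\Delta\equiv1$ and $w\equiv0$ is unstable.
\end{remark}

\section{Concluding Remarks and Future Research}
\label{sec4}

The linear and the nonlinear convergence theorems of \cite{DREM} both follow from the boundedness of $e^{c\tau}\tilde\theta^\top\Gamma^{-1}\tilde\theta$ for small $c>0$. When the regressor and the annihilator are bounded, the filter transients affect only the constants in \eqref{main}. They need no separate analysis, and retaining them costs one elementary integral.

The proof uses the extension operators only through the error equation \eqref{err} and the condition \eqref{genc}. It therefore applies to any other extension scheme that leads to these two relations. It gives no guidance on choosing the operators so that $\Delta\notin\call_2$, and it does not treat discrete-time estimators or time-varying gains. For the latter two it would be natural to look for an analogous weight.

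\begin{thebibliography}{9}

\bibitem{DREM}
S.~Aranovskiy, A.~Bobtsov, R.~Ortega and A.~Pyrkin, ``Performance enhancement of parameter estimators via dynamic regressor extension and mixing,'' arXiv:1509.02763, 2015; \emph{IEEE Trans. Automatic Control}, vol.~62, no.~7, pp.~3546--3550, 2017. Statement and section numbers refer to the arXiv version.

\bibitem{ORTetal}
R.~Ortega, S.~Aranovskiy, A.~Pyrkin, A.~Astolfi and A.~Bobtsov, ``New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases,'' arXiv:1908.05125, 2019.

\bibitem{ARAetal}
S.~Aranovskiy, A.~Bobtsov, A.~Pyrkin, R.~Ortega and A.~Chaillet, ``Flux and position observer of permanent magnet synchronous motors with relaxed persistency of excitation conditions,'' \emph{IFAC-PapersOnLine}, vol.~48, no.~11, pp.~301--306, 2015.

\bibitem{GLULAS}
A.~Glushchenko and K.~Lastochkin, ``Instrumental variables based DREM for online asymptotic identification of perturbed linear systems,'' arXiv:2312.15631.

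\bibitem{NECPLO}
A.~A.~Nechaeva and S.~A.~Plotnikov, ``FitzHugh--Nagumo model identification using the output measurement,'' arXiv:2612.20591, 2026.

\bibitem{ORTGRO}
R.~Ortega, V.~Gromov, E.~Nu\~no, A.~Pyrkin and J.~G.~Romero, ``Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: Application to system identification and adaptive control,'' arXiv:1910.08016, 2019.

\bibitem{PAVetal}
A.~Pavlov, A.~Pogromsky, N.~van de Wouw and H.~Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' \emph{Systems \& Control Letters}, vol.~52, pp.~257--261, 2004.

\bibitem{IOASUN}
P.~A.~Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
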